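# SHORT PROOFS OF THE TWO-PHASE AND RELAXATION BOUNDS FOR THE INEXACT IMPLICITLY RESTARTED ARNOLDI METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Xue and Elman on the two-phase solution of the linear systems in the inexact implicitly restarted Arnoldi (IRA) method. As in their analysis, the earlier systems are solved exactly, the tuned preconditioner is nonsingular, and the constants depend on this preconditioner. We derive the whole theorem from one residual inequality, which also removes the scaling factor from its estimate of the first-phase solution. In addition, we prove their two-sided bound on the trailing entries of the wanted Schur vectors from one block of a matrix identity, assuming that the Arnoldi process does not break down. This sharpens their lower bound and their necessary condition on the inner solve errors by a factor of at most $\sqrt2$.

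**Key words.** inexact Arnoldi method, tuned preconditioner, relaxation, Sylvester operator

**AMS subject classifications.** 65F15, 65F10

## 1. Introduction

When the Arnoldi method is applied to $Ax=\lambda Bx$ with a spectral transformation, every outer step requires a linear solve. For large problems these solves are themselves iterative. Their cost can be lowered by reusing information from earlier steps and by asking for no more accuracy than the outer iteration needs. This paper concerns the proofs of the estimates behind these two strategies.

One way to reuse information is *tuning*, a low-rank modification that makes a preconditioner agree with the system matrix on a chosen subspace. It is analyzed for inverse iteration in [4], for subspace iteration in [8], and for the IRA method in [5]. Reference [6] explains the accompanying drop in the first GMRES residual by an eigenvector expansion, for diagonalizable matrices. The related idea of building a starting vector from previous solutions is developed by Fischer [3]. Relaxed inner tolerances for the Arnoldi method were studied experimentally in [1] and analyzed in [9, 5].

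Xue and Elman [10] tune the preconditioner on previous solution vectors, take one minimum residual step, and then solve a correction equation. The result they single out as their major theorem [10, Theorem 3.4] involves the sine $s$ of the angle between the current Arnoldi vector and the span of the retained earlier ones. It has three conclusions. The first phase gives a multiple of a specified combination of previous solutions, up to $O(s)$. Its relative residual is $O(s)$. Finally, a tolerance $\delta$ for the original system becomes $\delta/O(s)$ for the correction equation.

Our first aim is to simplify the proof of this theorem. The argument of Xue and Elman, which is the only one we know, is already elementary. It identifies an invariant subspace of the preconditioned matrix and then makes two separate expansions, one for the solution and one for the residual. We keep their tuning identity and their comparison with a unit step, and show that the residual inequality alone implies the rest. The expansion of the solution is no longer needed, and the scaling factor that it introduces disappears from the statement.

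Our second aim is to simplify the other principal result of that paper, the analysis of allowable errors [10, Theorems 4.1 and 4.2]. There, an upper bound is quoted from Freitag and Spence [5], and a lower bound is obtained by combining two block expressions for a residual. We read both bounds from one Sylvester equation with a right-hand side of rank at most one. The use of such an equation to bound subspace angles is due to Davis and Kahan [2], and related lower bounds for self-adjoint operators appear in [7].

Section 2 fixes the notation and assumptions. The main theorem is proved in section 3, and the relaxation bounds in section 4. These two sections are independent, and neither relies on a result from the papers cited above. Section 5 contains two small examples, and section 6 concludes.

## 2. Review: Tuning and the two-phase strategy

All norms are 2-norms. Let $A,B\in\mathbb C^{n\times n}$ with $A$ nonsingular, and let $\mathcal A=A^{-1}B$. After renaming the shifted matrices, this covers both the shift-invert and the Cayley transformation. The matrix $B$ may be singular.

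An Arnoldi step computes $\mathcal Au$ for a unit vector $u$ by solving $Ay=Bu$. We assume $Bu\ne0$, so that relative residuals are defined. Let $\mathcal U$ be the span of the earlier Arnoldi vectors whose solutions have been retained, and write

$$
u=v+w,\qquad v\in\mathcal U,\quad w\perp\mathcal U,\qquad s=\|w\|=\sin\angle(u,\mathcal U). \tag{2.1}
$$

In the notation of [10], $u=u_{k+j+1}^{(i)}$, $\mathcal U=\mathcal U_p^{(i,l)}$, $v=u_pc_p^{(i,l)}$, and $w=u_p^\perp s_p^{(i,l)}$. Here $\mathcal U$ may be any subspace.

As in [10, section 3], the retained solutions are exact, so they span $\mathcal A\mathcal U$. Let the columns of $X$ be an orthonormal basis of this space. Given a preconditioner $P$, the tuned preconditioner is

$$
\mathbb P=P+(A-P)XX^*,\qquad\text{so that}\qquad \mathbb Px=Ax\quad\text{for all }x\in\mathcal A\mathcal U. \tag{2.2}
$$

We assume that $\mathbb P$ is nonsingular, as the following algorithm requires.

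**ALGORITHM 1.** Two-phase solution of $Ay=Bu$ [10, Algorithm 2].

1. Set $y_1=\gamma\,\mathbb P^{-1}Bu$, where $\gamma\in\mathbb C$ minimizes the norm of $r_1=Bu-Ay_1$.
2. Given a fixed or relaxed tolerance $\delta>0$, apply any iterative solver to $Az=r_1$. Stop at an iterate $z$ for which $\|Bu-A(y_1+z)\|\le\delta\|Bu\|$.

## 3. A short analysis of the two-phase strategy

The step $\gamma=1$ leaves the residual $Eu$, where

$$
E=B-A\mathbb P^{-1}B.
$$

The only effect of tuning that we need is that $E$ vanishes on $\mathcal U$. The following theorem contains [10, Theorem 3.4].

**THEOREM 3.1.** *Let $A$ and the matrix $\mathbb P$ in (2.2) be nonsingular, and let $u$ be a unit vector, decomposed as in (2.1), with $Bu\neq0$. Then Algorithm 1 has the following properties.*

(i) *The relative residual after the first phase is $O(s)$:*

$$
\frac{\|r_1\|}{\|Bu\|}\le\frac{\|Ew\|}{\|Bu\|}\le\frac{\|E\|}{\|Bu\|}\,s.
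$$

(ii) *With no scaling factor, $y_1=\mathcal Av+O(s)$:*

$$
\|y_1-\mathcal Av\|\le\|A^{-1}\|\,(\|B\|+\|E\|)\,s.
$$

(iii) *If $r_1=0$, no correction is needed. Otherwise, $z$ meets the stopping criterion if and only if*

$$
\frac{\|r_1-Az\|}{\|r_1\|}\le\frac{\delta\|Bu\|}{\|r_1\|}.
$$

*This tolerance is $\delta/O(s)$; specifically, it is at least $\delta\|Bu\|/(\|E\|s)$.*

*Proof.* By (2.2), $\mathbb P\mathcal Av=Bv$, so $Ev=Bv-A\mathcal Av=0$. Comparison with $\gamma=1$ gives

$$
\|r_1\|\le\|Eu\|=\|Ew\|, \tag{3.1}
$$

which proves (i). Parts (ii) and (iii) follow from (i), because the definition of $r_1$ gives

$$
A(y_1-\mathcal Av)=Bw-r_1\qquad\text{and}\qquad Bu-A(y_1+z)=r_1-Az. \tag{3.2}
$$

∎

*Remark 3.1.* Nothing is lost relative to [10]. The first bound in (i) is exactly the one reached in [10, (3.8)]. Part (ii) shows that the scaling factor allowed in the original statement can be taken to be 1. To deduce this from the expansion $y_1=\gamma(\mathcal Av+\mathbb P^{-1}Bw)$ in [10, (3.7)], one would need a further argument to control $\gamma$. That expansion is immediate from $\mathbb P\mathcal Av=Bv$, but the proof above does not use it. In both analyses the constants depend on $\mathbb P$; see Example 5.1.

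*Remark 3.2.* The identities (3.2) hold however $y_1$ is computed. The theorem therefore remains true for every $y_1$ satisfying (3.1), such as the iterate after any positive number of GMRES steps with right preconditioner $\mathbb P$ and zero initial guess. It also holds, with $B$ in place of $E$, for the least squares variant [10, (3.11)]. That variant minimizes the residual over $\mathcal A\mathcal U$, and the candidate $\mathcal Av$ has residual $Bw$, as observed in [10, (3.12)].

## 4. A short analysis of allowable errors in Arnoldi steps

We now allow an error $f_j$ in the $j$th product with $\mathcal A$. Let $1\le k<m$, and consider the inexact Arnoldi decomposition

$$
\mathcal AU_m+F_m=U_mH_m+h_{m+1,m}u_{m+1}e_m^T,\qquad F_m=[f_1,\dots,f_m]. \tag{4.1}
$$

The Arnoldi vectors are orthonormal, and $H_m$ is upper Hessenberg with leading $k\times k$ block $H_k$. We assume that there is no breakdown at step $k$, so that $h=h_{k+1,k}>0$.

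Take Schur decompositions $H_k=W_kT_kW_k^*$ and $H_m=WTW^*$, and partition

$$
W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix},\qquad
T=\begin{bmatrix}T_{11}&T_{12}\\0&T_{22}\end{bmatrix},
$$

where the $k\times k$ block $T_{11}$ carries the wanted Ritz values. Let $W^1$ consist of the first $k$ columns of $W$. The estimated eigenvalue residuals at steps $k$ and $m$ are

$$
R_k=hu_{k+1}e_k^TW_k\qquad\text{and}\qquad R_m=h_{m+1,m}u_{m+1}e_m^TW^1.
$$

In particular, $\|R_k\|=h$. Multiplying (4.1) by $W^1$ shows that the true and estimated residuals differ by

$$
\Delta_m=(\mathcal AU_mW^1-U_mW^1T_{11})-R_m=-F_kW_{11}-[f_{k+1},\dots,f_m]W_{21}. \tag{4.2}
$$

Thus the errors made after step $k$ are weighted by $W_{21}$. To estimate this block, define the Sylvester operator $\mathcal S_m(G)=T_{22}G-GT_k$, and put

$$
\operatorname{sep}(T_k,T_{22})=\min_{\|G\|=1}\|\mathcal S_m(G)\|,\qquad \|\mathcal S_m\|=\max_{\|G\|=1}\|\mathcal S_m(G)\|.
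$$

**THEOREM 4.1.** *For the decomposition (4.1) with $h_{k+1,k}>0$,*

$$
\frac{\|R_k\|}{\sqrt{\|R_k\|^2+\|\mathcal S_m\|^2}}\le\|W_{21}\|\le\frac{\|R_k\|}{\operatorname{sep}(T_k,T_{22})}, \tag{4.3}
$$

*where the upper bound is read as $+\infty$ if the separation is zero.*

*Proof.* Let $\omega=\|W_{21}\|$ and $G=W_{12}^*W_k$. Then $\|G\|=\omega$, since $W_{12}W_{12}^*=I-W_{11}W_{11}^*$ and $W_{21}^*W_{21}=I-W_{11}^*W_{11}$ have the same eigenvalues.

The $(2,1)$ block of $TW^*=W^*H_m$ is $T_{22}W_{12}^*=W_{12}^*H_k+hW_{22}^*e_1e_k^T$. Multiplying on the right by $W_k$, we get

$$
\mathcal S_m(G)=h\,(W_{22}^*e_1)(e_k^TW_k). \tag{4.4}
$$

Since the rows of $W_k$ and $W$ are unit vectors,

$$
\|\mathcal S_m(G)\|^2=h^2\|e_1^TW_{22}\|^2=h^2\bigl(1-\|e_1^TW_{21}\|^2\bigr). \tag{4.5}
$$

This number lies between $h^2(1-\omega^2)$ and $h^2$. Hence $h^2(1-\omega^2)\le\|\mathcal S_m\|^2\omega^2$ and $\operatorname{sep}(T_k,T_{22})\,\omega\le h$, which is (4.3). ∎

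Theorem 4.1 implies [10, Theorem 4.1], whose lower bound has the larger denominator $\|R_k\|+\|\mathcal S_m\|$. The upper bound is that of [5, Theorem 3.2]. The two sides of (4.4) occur as the lower blocks in [10, (4.9) and (4.10)]. The simplification is to equate them and evaluate the norm exactly, so that neither the upper blocks nor a triangle inequality is needed.

The necessary condition of [10, Theorem 4.2] follows, with its factor $1+\|\mathcal S_{k+1}\|/\|R_k\|$ reduced accordingly.

**COROLLARY 4.2.** *In Theorem 4.1, let $m=k+1$. If $\|F_k\|\le\epsilon_1$ and $\|\Delta_{k+1}\|\le\epsilon_2$, then*

$$
\|f_{k+1}\|\le\left(1+\frac{\|\mathcal S_{k+1}\|^2}{\|R_k\|^2}\right)^{1/2}(\epsilon_1+\epsilon_2).
$$

*Proof.* We argue as in [10]. The block $W_{21}$ is a single row, so (4.2) gives

$$
\|f_{k+1}\|\,\|W_{21}\|=\|\Delta_{k+1}+F_kW_{11}\|\le\epsilon_1+\epsilon_2.
$$

Now apply the lower bound in (4.3). ∎

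*Remark 4.1.* Xue and Elman propose $\sigma=\|\mathcal S_m(G)\|/\|G\|$, with $G$ as in the proof above, as a substitute for the separation [10, (4.14)]. Equation (4.5) quantifies its accuracy:

$$
\sigma\le\frac{\|R_k\|}{\|W_{21}\|}\le\sqrt{\sigma^2+\|R_k\|^2},
$$

with equality on the right when $m=k+1$. This concerns $\sigma$ in the current IRA cycle. Replacing it by a value computed from the previous cycle remains a heuristic.

## 5. Examples

The following two examples, both of order two, show the limits of the estimates.

*Example 5.1.* For an arbitrary subspace $\mathcal U$, the constant in Theorem 3.1(i) cannot be bounded using only the norms of $A$, $B$, $P$, and their inverses. Let $0<s<1$, $c=\sqrt{1-s^2}$, $A=B=I$, $\mathcal U=\operatorname{span}\{e_1\}$, and $u=(c,s)^T$. Take

$$
P=\begin{bmatrix}-s&c\\c&s\end{bmatrix},\qquad\text{so that}\qquad \mathbb P=\begin{bmatrix}1&c\\0&s\end{bmatrix}.
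$$

Then $\mathbb P^{-1}u=e_2$, $y_1=se_2$, and $r_1=ce_1$. Although $A$, $B$, and $P$ are all orthogonal, the relative residual tends to 1 as $s\to0$. The cause is that $\mathbb P$ approaches a singular matrix.

*Example 5.2.* The lower bound in (4.3) is attained for any positive values of $\|R_k\|$ and $\|\mathcal S_m\|$. Let $k=1$, $m=2$, and

$$
H_2=\begin{bmatrix}d&0\\h&0\end{bmatrix},\qquad d,h>0,
$$

with wanted eigenvalue $d$. Its eigenvector is $(d,h)^T$, so $\|W_{21}\|=h/\sqrt{h^2+d^2}$. Moreover, $T_k=d$ and $T_{22}=0$, so $\|\mathcal S_2\|=d$. For $d=h$ we have $\|W_{21}\|=1/\sqrt2$, while the lower bound in [10] is $1/2$. This is the largest possible ratio between the two bounds.

## 6. Conclusions

Under the assumptions of Xue and Elman, their two-phase theorem reduces to the residual inequality (3.1). The estimate of the solution and the tolerance for the correction equation then follow from the definition of the residual, and no scaling factor is needed. Their bounds on allowable errors reduce to the block identity (4.4), which gives both sides of the estimate at once and a lower bound that is attained.
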